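# Large Covariance Matrix Estimation with Unknown Groups: The Minimax Cost Is Linear in the Largest Eigenvalue

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines when the oracle rate for block diagonal covariance estimation can be attained if the groups are unknown and no minimum signal strength is assumed. We consider $n$ Gaussian samples in dimension $d$, with variances in $[1/2,1]$, groups of at most $b$ variables, and largest eigenvalue at most $\kappa$. For all $n\ge1$, $2\le b\le d$ and $1\le\kappa\le b$, we prove that the minimax squared Frobenius risk is of order**

$$\min\Big\{\kappa d,\ \frac{db}{n}+\frac{\kappa d}{n}\log\frac{ed}{\kappa}\Big\}.$$

**Here $db/n$ is the oracle rate, and the term added to it is the cost of not knowing the groups. Strong correlation within groups therefore makes the problem harder relative to the oracle. For $n\gtrsim\log^2(ed/\kappa)$, an estimator without tuning parameters attains this rate, and it matches the oracle risk up to a factor tending to one when $n\gg\log^2(ed/\kappa)$ and the added term is negligible. The upper bounds rest on the Kadison–Singer paving theorem. The estimators search over partitions, and we do not claim that they run in polynomial time.**

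***Index Terms*—Covariance matrix estimation, block diagonal, correlated clusters, minimax lower bound, oracle inequality, paving.**

## I. Introduction

A large covariance matrix can be estimated accurately from few samples only if it has structure. Under sparsity, thresholding [1] and its positive definite variants [2] achieve a squared Frobenius error of order $s^*\log d/n$, where $s^*$ is the number of nonzero entries. An oracle who knows the support achieves $s^*/n$. For general sparsity patterns, a logarithmic gap between the two is unavoidable [3], [4].

One may hope for more when the variables form groups, so that the matrix is block diagonal after a permutation. Convex estimators for groups of highly correlated variables were studied in [5], [6], and the rate in [6] still carries the logarithm. Zou and Zhao [7] removed it with a nonconvex penalty and a spectral constraint. Their analysis treats the largest eigenvalue as a constant, and it requires every nonzero entry to exceed a multiple of $\sqrt{\log d/n}$. Both conditions matter for the intended application. A group of $b$ standardized variables with pairwise correlation $\rho$ has an eigenvalue of at least $\rho b$, so the first excludes large, highly correlated groups. The second excludes groups with weakly attached members. We ask what can be achieved without either condition.

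Several works treat an unknown partition directly. Devijver and Gallopin [8] prove an oracle-type inequality in Hellinger distance under eigenvalue bounds, with a penalty that multiplies the number of parameters by a logarithm. Broto et al. [9] obtain the known-partition Frobenius rate under eigenvalue and separation conditions. Bunea et al. [10] determine the separation needed to recover clusters of variables. In graphon estimation, Gao, Lu, and Zhou [11] showed that the minimax rate splits into a parametric term and a clustering term. Our rate splits in the same way, but the noise in a sample covariance matrix is correlated, and its variance in a unit direction can reach $2\kappa^2/n$. A direct union bound over partitions therefore charges $\kappa^2d\log d/n$ for clustering. Entrywise thresholding instead gives $db\log(ed/b)/n$. We are not aware of earlier work that identifies the correct dependence on $\kappa$.

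In this paper, we show that this dependence is linear. For Gaussian data with variances in $[1/2,1]$, Theorem 4 gives the minimax rate for every sample size. Once $n\ge b/\kappa+\log(ed/\kappa)$, the oracle rate is attainable exactly when $\kappa\log(ed/b)\lesssim b$. Theorem 5 is an oracle inequality with leading constant near one, valid for $n\gg\log^2(ed/\kappa)$ even if the matrix is not block diagonal. Theorem 7 gives a lower bound for arbitrary prescribed correlations within clusters. Corollary 8 shows that, for $\kappa=b$, the signal condition of [7] can be weakened at most by replacing $\log d$ with $\log(ed/b)$, up to constants. The main tool is the theorem of Marcus, Spielman, and Srivastava [12]. It splits the variables into $O(\kappa)$ sets on each of which the covariance has bounded norm. We take union bounds only within pairs of these sets.

## II. Problem Formulation

We work under the following sampling model.

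**Assumption 1.** *The observations $\mathbf x_1,\dots,\mathbf x_n$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf\Sigma^*)$ in $\mathbb R^d$.*

Let $\mathbf S=\frac1n\sum_t\mathbf x_t\mathbf x_t^\top$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c$ denote positive absolute constants whose values may change. For a set $\mathcal A$ of index pairs, $\mathbf M_{\mathcal A}$ agrees with $\mathbf M$ on $\mathcal A$ and is zero elsewhere.

We identify a partition $\mathcal P$ of $\{1,\dots,d\}$ with the set of ordered pairs $(i,j)$ lying in a common group. Its size is $s(\mathcal P)=\sum_B|B|^2$, where $B$ runs over the groups. An oracle who uses $\mathcal P$ reports $\mathbf S_{\mathcal P}$ and has risk

$$R(\mathcal P)=\mathbb E\|\mathbf S_{\mathcal P}-\mathbf\Sigma^*\|_F^2=\|\mathbf\Sigma^*_{\mathcal P^c}\|_F^2+\frac1n\sum_{(i,j)\in\mathcal P}\big(\Sigma^*_{ii}\Sigma^*_{jj}+(\Sigma^*_{ij})^2\big).\tag{1}$$

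If $\mathbf\Sigma^*$ has fully dense diagonal blocks on $\mathcal P$, zeros elsewhere, and variances of order one, then $R(\mathcal P)\asymp s^*/n$. This is the square of the oracle rate in [7].

Let $\mathcal C(b,\kappa)$ be the set of matrices $\mathbf\Sigma$ such that

$$\mathbf 0\preceq\mathbf\Sigma\preceq\kappa\mathbf I,\qquad \tfrac12\le\Sigma_{ii}\le1\ \text{ for all } i,$$

and $\mathbf\Sigma=\mathbf\Sigma_{\mathcal P}$ for some partition with groups of size at most $b$. The minimax risk over a class $\mathcal C$ is

$$\mathcal R(\mathcal C)=\inf_{\widehat{\mathbf\Sigma}}\sup_{\mathbf\Sigma^*\in\mathcal C}\mathbb E\|\widehat{\mathbf\Sigma}-\mathbf\Sigma^*\|_F^2.$$

Throughout, $L=\log(ed/\kappa)$.

## III. Estimators

### A. Constrained Least Squares

When $b$ and $\kappa$ are given, we use

$$\widehat{\mathbf\Sigma}^{\rm LS}\in\arg\min_{\mathbf\Sigma\in\mathcal C(b,\kappa)}\|\mathbf\Sigma-\mathbf S\|_F^2.\tag{2}$$

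This keeps the loss and the spectral constraint of [7], and imposes the group structure as a constraint.

### B. Partition Selection

When $b$ and $\kappa$ are unknown, we report the positive semi-definite matrix $\mathbf S_{\widehat{\mathcal P}}$, where

$$\widehat{\mathcal P}\in\arg\max_{\mathcal P}\sum_{(i,j)\in\mathcal P}\Big(S_{ij}^2-\frac2nS_{ii}S_{jj}\Big).\tag{3}$$

This is a version of Mallows' criterion [13]. Related criteria were used in [14] to tune tapering estimators. In contrast with the usual penalties for large model collections [8], [15], it has no logarithmic term. Problem (3) is an instance of correlation clustering, which is NP-hard for general weights [16].

### C. Thresholding

For comparison, let $\widetilde\Sigma_{ij}=S_{ij}\mathbb 1\{|S_{ij}|>\lambda\}$, as in [1], with $\lambda=C_0\sqrt{\log(ed/b)/n}$ for a large absolute constant $C_0$.

## IV. Main Theory

This section states the assumptions and the results. All proofs are in the Appendix, and Assumption 1 is in force throughout.

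### A. Assumptions

**Assumption 2.** *We have $\frac12\le\Sigma^*_{ii}\le1$ for all $i$, and $\|\mathbf\Sigma^*\|\le\kappa$ for some $\kappa\in[1,d]$.*

The bound $\kappa$ may grow with $n$ and $d$, and $\mathbf\Sigma^*$ may be singular. The assumption implies $\|\mathbf\Sigma^*\|_F^2\le\kappa d$.

**Assumption 3.** *The parameters satisfy $2\le b\le d$ and $1\le\kappa\le b$.*

Requiring $\kappa\le b$ loses nothing, since a group of $b$ variables with variances at most one has norm at most $b$.

### B. Statistical Analysis

**Theorem 4.** *Under Assumption 3, for every $n\ge1$,*

$$\mathcal R\big(\mathcal C(b,\kappa)\big)\asymp\min\Big\{\kappa d,\ \frac{db}{n}+\frac{\kappa dL}{n}\Big\},$$

*with absolute constants. The estimator (2) attains the upper bound. The lower bound holds even among matrices with smallest eigenvalue at least $1/4$.*

Since $0\le\kappa\log(b/\kappa)\le b$, one may replace $L$ by $\log(ed/b)$. For bounded $\kappa$, which is the setting of [7], the oracle rate $db/n$ needs no signal condition once $b\gtrsim\log d$. For $\kappa\asymp b$ and $n\ge\log(ed/b)$, the whole factor $\log(ed/b)$ is unavoidable.

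**Theorem 5.** *Suppose that Assumption 2 holds. If $\delta\in(0,1]$ and $n\ge CL^2/\delta^2$, then*

$$\mathbb E\|\mathbf S_{\widehat{\mathcal P}}-\mathbf\Sigma^*\|_F^2\le(1+\delta)\min_{\mathcal P}R(\mathcal P)+\frac{C}{\delta}\cdot\frac{\kappa dL}{n}.$$

Theorem 5 covers unequal group sizes and matrices that are only approximately block diagonal.

**Corollary 6.** *Under Assumption 3, if $n\ge CL^2$, then $\mathbf S_{\widehat{\mathcal P}}$ attains the rate of Theorem 4. Under Assumption 2, if $\mathbf\Sigma^*=\mathbf\Sigma^*_{\mathcal P^*}$, $n/L^2\to\infty$ and $\kappa dL=o(s(\mathcal P^*))$, then its risk is at most $(1+o(1))R(\mathcal P^*)$.*

The next theorem is the source of the logarithmic term. It allows the correlations within clusters to be prescribed and known to the estimator.

**Theorem 7.** *Let $\mathbf\Gamma$ and $\mathbf\Gamma'$ be nonzero positive semi-definite matrices of sizes $b_1$ and $b_2$, with largest eigenvalues $\nu$ and $\nu'$. Let $K\ge1100$ and $m\ge1$ be integers, and put*

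$$d=K(b_1+mb_2),\qquad\theta^2=\tfrac14\min\{1,(\log K)/n\}.$$

*There is a finite family $\mathcal F$ of covariance matrices with*

$$\mathcal R(\mathcal F)\ge\tfrac14\,mK\nu\nu'\theta^2$$

*whose members have the following properties:*

*(a) They have $K$ diagonal blocks equal to $\mathbf\Gamma$ and $mK$ diagonal blocks equal to $\mathbf\Gamma'$, in fixed positions.*

*(b) Each is block diagonal for some partition into $K$ groups of size $b_1+mb_2$.*

*(c) Each has spectral norm at most $\nu+(1+m\theta^2)\nu'$.*

Finally, we locate the signal strength at which the oracle rate returns.

**Corollary 8.** *Let $2\le b\le d$, $n\ge C\log(ed/b)$ and $t_*=\sqrt{\log(ed/b)/n}$. Let $\mathcal C_t$ consist of the matrices in $\mathcal C(b,b)$ whose nonzero entries are at least $t$ in absolute value.*

*(a) If $0\le t\le ct_*$, then $\mathcal R(\mathcal C_t)\asymp\frac{db}{n}\log\frac{ed}{b}$, and $\widetilde{\mathbf\Sigma}$ attains this rate.*

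*(b) If $t\ge2C_0t_*$, then $\widetilde{\mathbf\Sigma}$ has risk at most $Cdb/n$ on $\mathcal C_t$.*

Thus, when the eigenvalues may be as large as the group size, it is the signal condition that removes the logarithm. No choice of penalty can replace it. The Gaussian lower bounds also apply to any sub-Gaussian model that contains these distributions.

## V. Examples

*Cores with weakly attached members.* Let $\mathbf\Gamma$ be any $b\times b$ correlation matrix, with largest eigenvalue $\nu$. Apply Theorem 7 with $\mathbf\Gamma'=1$, $m=b$ and $n\ge b\log K$. Each group consists of a known core and $b$ weakly attached variables. The oracle risk is at most $8Kb^2/n$, while every estimator has worst-case risk at least $Kb\nu\log K/(16n)$. The ratio is at least

$$\frac1{128}\cdot\frac{\nu}{b}\log K.$$

Conversely, these matrices have norm at most $3\nu$. By Corollary 6, the estimator (3) has risk at most $1+o(1)$ times the oracle risk if $(\nu/b)\log K\to0$ and $n/\log^2d\to\infty$. For cores with common correlation $\rho\ge0$ and $b\gg\log K$, the transition occurs at $\rho\asymp1/\log K$.

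*Exactly low-rank groups.* Take $\mathbf\Gamma=\mathbf\Gamma'=\mathbf 1\mathbf 1^\top$ of size $k$, with $m=1$ and $n\ge\log K$. Every group has rank two, and $s^*=4Kk^2$. Theorem 7 gives risk at least $s^*\log K/(64n)$. Low rank therefore does not restore the oracle rate.

*Intermediate correlation.* If $\kappa\asymp\log d$, $b\asymp\log^2d$ and $n\ge\log d$, the minimax risk is of order $d\log^2d/n$. Both standard bounds mentioned in Section I are of order $d\log^3d/n$.

## VI. Conclusions

For Gaussian data with comparable variances, we have determined the minimax Frobenius rate of block diagonal covariance estimation as a function of the sample size, dimension, group size and largest eigenvalue. Below the trivial bound $\kappa d$, unknown groups add a term of order $\kappa d\log(ed/\kappa)/n$ to the oracle rate. When $\kappa\asymp b$ and $n\gtrsim\log(ed/b)$, thresholding attains the resulting rate in polynomial time. We have not addressed efficient computation for $\kappa\ll b$, or upper bounds for non-Gaussian data.

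## Appendix

We first collect auxiliary results, then bound the noise uniformly over partitions, and then prove the results of Section IV. We write $\mathbf\Sigma=\mathbf\Sigma^*$ and $\mathbf E=\mathbf S-\mathbf\Sigma$. The $n\times d$ data matrix is $\mathbf X$, and $\mathbf X_I$ denotes its columns in $I$. For a scalar random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Assumption 2 holds in Parts A and B.

### A. Auxiliary Lemmas

We use two standard Gaussian facts. First, if $\mathbf Z$ is standard Gaussian and $F$ is locally Lipschitz, then for $q\ge2$ the Maurey–Pisier inequality [17] gives

$$\|F(\mathbf Z)-\mathbb EF(\mathbf Z)\|_q\le C\sqrt q\,\big\|\,|\nabla F(\mathbf Z)|\,\big\|_q.\tag{4}$$

In particular, an $\ell$-Lipschitz function is within $C\ell\sqrt q$ of its median in $L^q$. Second, if $\mathbf Z$ is $n\times k$ with $k\le n$, then [18]

$$\mathbb P(\|\mathbf Z\|>2\sqrt n+u)\le e^{-u^2/2},\qquad u\ge0.\tag{5}$$

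We also use an elementary bound. If $Y\ge0$, $q\ge j\ge1$ and $\|Y\|_q\le t/e$, then

$$\mathbb E(Y^j-t^j)_+\le t^j\,\mathbb E(Y/t)^q\le t^je^{-q}.\tag{6}$$

**Lemma 9.** *The index set splits into pieces $T_1,\dots,T_r$ with $r\le3\kappa$, $|T_a|\le e^L$ and $\|\mathbf\Sigma_{T_aT_a}\|\le4$.*

*Proof:* Corollary 1.5 of [12] states the following. If $\sum_i\mathbf u_i\mathbf u_i^\top=\mathbf I$ and $\|\mathbf u_i\|^2\le\epsilon$ for all $i$, then for every integer $r_0\ge1$ the vectors can be split into $r_0$ sets, each satisfying $\|\sum\mathbf u_i\mathbf u_i^\top\|\le(r_0^{-1/2}+\epsilon^{1/2})^2$.

Take $\mathbf u_i=\kappa^{-1/2}\mathbf\Sigma^{1/2}\mathbf e_i$. Then $\|\mathbf u_i\|^2\le1/\kappa$ and $\sum_i\mathbf u_i\mathbf u_i^\top\preceq\mathbf I$. Append vectors of squared norm at most $1/\kappa$ to make the sum equal to $\mathbf I$. Apply the result with $r_0=\lceil\kappa\rceil$, and discard the appended vectors. Since $\mathbf\Sigma_{TT}$ is $\kappa$ times the Gram matrix of $(\mathbf u_i)_{i\in T}$, each resulting set $T$ has $\|\mathbf\Sigma_{TT}\|\le4$.

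Finally, cut these sets into pieces of size at most $\lceil d/\kappa\rceil\le e^L$. At most $\lceil\kappa\rceil+\kappa\le3\kappa$ pieces result. ∎

**Lemma 10.** *Let $|U|\le n$ and $\|\mathbf\Sigma_{UU}\|\le8$. If $f$ is 1-Lipschitz in the Frobenius norm and $2\le q\le n$, then*

$$\|f(\mathbf E_{UU})-\mathbb Ef(\mathbf E_{UU})\|_q\le C\sqrt{q/n}.$$

*Proof:* Write $\mathbf S_{UU}=\mathbf\Sigma_{UU}^{1/2}\mathbf Z^\top\mathbf Z\mathbf\Sigma_{UU}^{1/2}/n$. As a function of $\mathbf Z$, the variable $f(\mathbf E_{UU})$ has gradient of norm at most $16\|\mathbf Z\|/n$. By (5), the $L^q$ norm of $\|\mathbf Z\|$ is at most $C\sqrt n$. Now apply (4). ∎

### B. Technical Lemmas

Fix the pieces of Lemma 9. For $\eta\in(0,1]$, let $M=\lceil L/\eta^2\rceil$. A *cell* is a nonempty subset of a piece with at most $M$ elements. A *tile* is a product $\tau=I\times J$ of two cells, and its weight is

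$$w_\tau=(|I|+|J|)L\ge2.$$

The set $U=I\cup J$ lies in at most two pieces, so $\|\mathbf\Sigma_{UU}\|\le8$.

Given a partition $\mathcal P$, cut each intersection $B\cap T_a$ of a group with a piece into $\lceil|B\cap T_a|/M\rceil$ cells, in a fixed way. Let $\mathcal T(\mathcal P)$ be the set of products of two such cells from the same group. These tiles are disjoint, and their union is $\mathcal P$. A group $B$ has at most $|B|/M+r$ cells. Hence

$$\sum_{\tau\in\mathcal T(\mathcal P)}w_\tau\le2L\sum_B|B|\Big(\frac{|B|}{M}+r\Big)\le2\eta^2s(\mathcal P)+6\kappa dL.\tag{7}$$

This count is where the linear dependence on $\kappa$ arises.

**Lemma 11.** *Suppose that each tile $\tau$ carries a random variable $Y_\tau\ge0$ with $\|Y_\tau\|_{4w_\tau}\le C_1\sqrt{w_\tau/n}$, for an absolute constant $C_1$. Then there are $\Xi,\Xi'\ge0$, with $\mathbb E\Xi\le C\kappa^2/n$ and $\mathbb E\Xi'\le C\kappa/n$, such that for all $\mathcal P$ simultaneously,*

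$$\sum_{\tau\in\mathcal T(\mathcal P)}Y_\tau^2\le\frac Cn\big(\eta^2s(\mathcal P)+\kappa dL\big)+\Xi,\tag{8}$$

$$\sum_{I\times I\in\mathcal T(\mathcal P)}Y_{I\times I}^2\le\frac{CdL}{n}+\Xi'.\tag{9}$$

*Proof:* Put $t_\tau=eC_1\sqrt{w_\tau/n}$. Let $\Xi$ be the sum of $(Y_\tau^2-t_\tau^2)_+$ over all tiles, and let $\Xi'$ be the same sum over tiles of the form $I\times I$. Then (8) follows from (7). Inequality (9) holds because the tiles $I\times I$ in $\mathcal T(\mathcal P)$ have total weight $2dL$.

Fix two pieces and two sizes $k,l\ge1$, and put $w=(k+l)L$. At most $e^w$ tiles have these sizes and lie in these pieces. By (6), they contribute at most

$$C(w/n)e^{-3w}\le(C/n)e^{-2(k+l)}$$

in expectation. This is summable over $k$ and $l$. There are $r^2$ pairs of pieces for $\Xi$, and only $r$ for $\Xi'$. ∎

The next lemma needs only $n\ge L$. It separates the noise into a part that is small in Frobenius norm and a part that the spectral constraint controls.

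**Lemma 12.** *Let $n\ge L$. There are $\Xi,\Xi'\ge0$, with $\mathbb E\Xi\le C\kappa^2/n$ and $\mathbb E\Xi'\le C\kappa/n$, such that every $\mathcal P$ admits a decomposition $\mathbf E_{\mathcal P}=\mathbf D+\mathbf H$ with*

$$\|\mathbf D\|_F^2\le\frac Cn\big(s(\mathcal P)+\kappa dL\big)+\Xi,\qquad\mathbf H\succeq\mathbf 0,\qquad\operatorname{tr}\mathbf H\le\frac{CdL}{n}+\Xi'.$$

*Proof:* Take $\eta=1$. Every cell then has size at most $\lceil L\rceil\le n$, and every tile satisfies $|I||J|\le w_\tau$. For a cell $I$, let $\mathbf X_I'$ be the Frobenius projection of $\mathbf X_I$ onto the convex set $\{\mathbf A:\|\mathbf A\|\le8\sqrt n\}$. Put $\mathbf X_I''=\mathbf X_I-\mathbf X_I'$, and define

$$Y_\tau=\Big\|\frac1n\mathbf X_I'^\top\mathbf X_J'-\mathbf\Sigma_{IJ}\Big\|_F+\frac{\|\mathbf X_I''\|_F+\|\mathbf X_J''\|_F}{\sqrt n}.$$

The projection onto a convex set and the distance to it are both 1-Lipschitz. Also, the projected matrices have spectral norm at most $8\sqrt n$. Thus $Y_\tau$ is a $C/\sqrt n$-Lipschitz function of the standard Gaussian matrix that generates $\mathbf X_{I\cup J}$.

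By (5) and $\|\mathbf\Sigma_{II}\|\le4$, we have $\mathbb P(\mathbf X_I''\ne\mathbf 0)\le e^{-2}$. Moreover, $\mathbb E\|\mathbf E_\tau\|_F^2\le2|I||J|/n$. So, with probability at least $1-2e^{-2}-0.1>1/2$,

$$Y_\tau=\|\mathbf E_\tau\|_F\le\sqrt{20w_\tau/n}.$$

This bounds the median of $Y_\tau$. By (4), the hypothesis of Lemma 11 holds.

Given $\mathcal P$, assemble the matrices $\mathbf X_I''$ of its cells into an $n\times d$ matrix $\mathbf X''$. Set $\mathbf H=(\mathbf X''^\top\mathbf X''/n)_{\mathcal P}$, which is positive semi-definite, and $\mathbf D=\mathbf E_{\mathcal P}-\mathbf H$. On a tile of $\mathcal P$,

$$\mathbf D_{IJ}=\Big(\frac1n\mathbf X_I'^\top\mathbf X_J'-\mathbf\Sigma_{IJ}\Big)+\frac1n\big(\mathbf X_I'^\top\mathbf X_J''+\mathbf X_I''^\top\mathbf X_J'\big),$$

so $\|\mathbf D_{IJ}\|_F\le8Y_\tau$. Also, $\operatorname{tr}\mathbf H=\sum_I\|\mathbf X_I''\|_F^2/n\le\sum_IY_{I\times I}^2$, where $I$ runs over the cells of $\mathcal P$. Apply (8) and (9), and rescale $\Xi$. ∎

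For the oracle inequality, define

$$V(\mathcal P)=\frac1n\sum_{(i,j)\in\mathcal P}\Sigma_{ii}\Sigma_{jj},\qquad\widehat V(\mathcal P)=\frac1n\sum_{(i,j)\in\mathcal P}S_{ii}S_{jj}.$$

Assumption 2 gives $s(\mathcal P)/n\le4V(\mathcal P)$.

**Lemma 13.** *Let $\eta\in(0,1]$ and $n\ge16L^2/\eta^2$. There is $\Omega\ge0$, with $\mathbb E\Omega\le C\kappa dL/(\eta n)$, such that for all partitions $\mathcal P$ and $\mathcal Q$,*

$$\big|\|\mathbf E_{\mathcal P}\|_F^2-V(\mathcal P)\big|+\big|\widehat V(\mathcal P)-V(\mathcal P)\big|\le C\eta V(\mathcal P)+\Omega,\tag{10}$$

$$|\langle\mathbf E,\mathbf\Sigma_{\mathcal P\setminus\mathcal Q}\rangle|\le\eta\|\mathbf\Sigma_{\mathcal P\setminus\mathcal Q}\|_F^2+C\eta V(\mathcal P)+\Omega.\tag{11}$$

*Proof:* Let $\mu_\tau^2=\mathbb E\|\mathbf E_\tau\|_F^2$. With the convention $0/0=0$, define

$$Y_\tau=\max\bigg\{\big|\|\mathbf E_\tau\|_F-\mu_\tau\big|,\ \max_{\mathcal Q}\frac{|\langle\mathbf E,\mathbf\Sigma_{\tau\setminus\mathcal Q}\rangle|}{\|\mathbf\Sigma_{\tau\setminus\mathcal Q}\|_F}\bigg\}.$$

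The set $\tau\setminus\mathcal Q$ depends only on the partition that $\mathcal Q$ induces on $I\cup J$. Put $h=|I|+|J|$, so that $h\le2e^L\le e^{2L}$. There are at most $h^h\le e^{2w_\tau}$ induced partitions.

Take $q=4w_\tau$, which satisfies $q\le8ML\le n$. By Lemma 10, each variable in the maximum has $L^q$ norm at most $C\sqrt{q/n}$. For the first variable, we also use

$$0\le\mu_\tau-\mathbb E\|\mathbf E_\tau\|_F\le\big(\operatorname{Var}\|\mathbf E_\tau\|_F\big)^{1/2}\le C/\sqrt n.$$

Taking the maximum costs a factor of at most $(2e^{2w_\tau})^{1/q}\le e$. Lemma 11 therefore applies and gives

$$\frac1\eta\sum_{\tau\in\mathcal T(\mathcal P)}Y_\tau^2\le C\eta V(\mathcal P)+\frac{C\kappa dL}{\eta n}+\frac\Xi\eta.\tag{12}$$

On each tile,

$$\big|\|\mathbf E_\tau\|_F^2-\mu_\tau^2\big|\le\eta\mu_\tau^2+\frac2\eta Y_\tau^2,\qquad|\langle\mathbf E,\mathbf\Sigma_{\tau\setminus\mathcal Q}\rangle|\le\eta\|\mathbf\Sigma_{\tau\setminus\mathcal Q}\|_F^2+\frac1\eta Y_\tau^2.$$

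Sum these over $\mathcal T(\mathcal P)$. We have $\sum_\tau\mu_\tau^2=V(\mathcal P)+\|\mathbf\Sigma_{\mathcal P}\|_F^2/n$ and $\|\mathbf\Sigma_{\mathcal P}\|_F^2\le\kappa d$. Together with (12) and $\kappa\le d$, this proves (11) and bounds the first term of (10).

For the second term, let $Z_{ij}=|S_{ii}S_{jj}-\Sigma_{ii}\Sigma_{jj}|$. Lemma 10 gives $\|E_{ii}\|_{4L}\le C\sqrt{L/n}$, and hence $\|Z_{ij}\|_{2L}\le C_2\eta$. With $t=eC_2\eta$,

$$|\widehat V(\mathcal P)-V(\mathcal P)|\le\frac{t\,s(\mathcal P)}{n}+\frac1n\sum_{i,j}(Z_{ij}-t)_+.$$

By (6), the last term has mean at most $td^2e^{-2L}/n\le C\kappa^2/n$. We include it in $\Omega$. ∎

### C. Proof of Theorem 7

*Proof:* Let $\mathbf v$ and $\mathbf v'$ be unit leading eigenvectors of $\mathbf\Gamma$ and $\mathbf\Gamma'$. Split the coordinates into $K$ clusters $A_g$ of size $b_1$ and $mK$ clusters $B_j$ of size $b_2$. Arrange the latter in $m$ layers of $K$ clusters. Let $\pi$ map each layer bijectively onto $\{1,\dots,K\}$. Generate one observation by

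$$\mathbf x_{A_g}=\sqrt\nu\,\xi_g\mathbf v+\mathbf z_g,\qquad\mathbf x_{B_j}=\sqrt{\nu'}\,\xi_j'\mathbf v'+\mathbf z_j',\qquad\xi_j'=\theta\xi_{\pi(j)}+\sqrt{1-\theta^2}\,\zeta_j.$$

Here $\xi_g$ and $\zeta_j$ are standard normal. The residuals $\mathbf z_g$ and $\mathbf z_j'$ are centered Gaussian, with covariances $\mathbf\Gamma-\nu\mathbf v\mathbf v^\top$ and $\mathbf\Gamma'-\nu'\mathbf v'\mathbf v'^\top$. All of these are independent. We call $\xi_g$ and $\xi_j'$ the scores.

Let $\mathcal F$ be the resulting family as $\pi$ varies. Properties (a) and (b) are immediate. On the span of the leading eigenvectors of one group, the covariance is the sum of a rank-one matrix of norm $\nu+m\nu'\theta^2$ and a diagonal matrix of norm at most $\nu'$. On the orthogonal complement, it has norm at most $\max\{\nu,\nu'\}$. This gives (c).

Draw $\pi$ uniformly. Its entropy is $H(\pi)=m\log K!\ge mK(\log K-1)$. The mutual information is at most the Kullback–Leibler divergence from the model with independent scores:

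$$I(\pi;\mathbf X)\le-\frac{nmK}{2}\log(1-\theta^2)\le nmK\theta^2\le\frac{mK\log K}{4}.$$

Let $\widehat\pi$ be any estimator, and let $\bar p$ be the average of $\mathbb P(\widehat\pi(j)\ne\pi(j))$ over $j$. Subadditivity of entropy and Fano's inequality give

$$mK(\log2+\bar p\log K)\ge H(\pi\mid\mathbf X)\ge mK\big(\tfrac34\log K-1\big).$$

Since $\log K\ge7$, we obtain $\bar p\ge1/2$.

Given $\widehat{\mathbf\Sigma}$, let $\widehat\pi(j)$ maximize $\mathbf v^\top\widehat{\mathbf\Sigma}_{A_gB_j}\mathbf v'$ over $g$. The true value of this quantity is $\theta\sqrt{\nu\nu'}$ for $g=\pi(j)$ and zero otherwise. Each wrong label therefore forces a squared error of at least $\theta^2\nu\nu'/2$ in the columns $B_j$. Summing over $j$ proves the bound. ∎

### D. Proof of Theorem 4

*Proof:* **Upper bound.** Put $\mathbf\Delta=\widehat{\mathbf\Sigma}^{\rm LS}-\mathbf\Sigma$. Both matrices lie in $\mathcal C(b,\kappa)$, so $\|\mathbf\Delta\|_F^2\le4\kappa d$. This suffices when $n<L$.

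Let $n\ge L$. Let $\mathcal P$ and $\mathcal P^*$ be partitions with groups of size at most $b$ that support $\widehat{\mathbf\Sigma}^{\rm LS}$ and $\mathbf\Sigma$, respectively. Decompose $\mathbf E_{\mathcal P}=\mathbf D+\mathbf H$ by Lemma 12. The matrix $\mathbf\Delta$ is supported on $\mathcal P\cup\mathcal P^*$ and satisfies $\mathbf\Delta\preceq\kappa\mathbf I$. Optimality in (2) gives

$$\|\mathbf\Delta\|_F^2\le2\langle\mathbf E,\mathbf\Delta\rangle\le2\big(\|\mathbf D\|_F+\|\mathbf E_{\mathcal P^*}\|_F\big)\|\mathbf\Delta\|_F+2\kappa\operatorname{tr}\mathbf H.$$

Therefore

$$\|\mathbf\Delta\|_F^2\le8\|\mathbf D\|_F^2+8\|\mathbf E_{\mathcal P^*}\|_F^2+4\kappa\operatorname{tr}\mathbf H.$$

Now $s(\mathcal P)\le db$, $\mathbb E\|\mathbf E_{\mathcal P^*}\|_F^2\le2db/n$ and $\kappa^2\le\kappa d$. Taking expectations gives the bound $C(db+\kappa dL)/n$.

**Lower bound: the common construction.** Let $k=\max\{1,\lfloor\kappa/2\rfloor\}$, so that $\kappa/4\le k\le\kappa$ and $2k\le b$. Use clusters of size $k$ with

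$$\mathbf\Gamma=\tfrac14(\mathbf I+\mathbf 1\mathbf 1^\top),\qquad\nu=\tfrac14(k+1),\qquad\mathbf v=\mathbf 1/\sqrt k.$$

If the scores of the clusters have correlation matrix $\mathbf R$, the covariance is

$$\mathbf I\otimes\mathbf\Gamma+\nu(\mathbf R-\mathbf I)\otimes\mathbf v\mathbf v^\top.\tag{13}$$

Its diagonal entries equal $1/2$. If $\|\mathbf R-\mathbf I\|\le1/2$, its eigenvalues lie in $[1/4,3\nu/2]\subseteq[1/4,\kappa]$. Any coordinates left over below are taken to be independent with variance $1/2$.

**Lower bound: the oracle term.** Let $m=\lfloor b/(2k)\rfloor\ge b/(4k)$. Form $N=\lfloor d/(2mk)\rfloor\ge d/(4mk)$ fixed groups of $2m$ clusters each.

A uniform $m\times m$ sign matrix $\mathbf W$ satisfies $\mathbb E\|\mathbf W\|\le C\sqrt m$ [18]. Hence, for an absolute constant $C_3$, at least 99% of all sign matrices have norm at most $C_3\sqrt m$. Independently for each group, draw $\mathbf W$ uniformly from those matrices and set

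$$\mathbf R=\begin{pmatrix}\mathbf I&\varepsilon\mathbf W\\ \varepsilon\mathbf W^\top&\mathbf I\end{pmatrix},\qquad\varepsilon^2=\frac{\min\{1/20,\ 1/(4C_3^2)\}}{\max\{n,m\}}.$$

Then $\|\mathbf R-\mathbf I\|\le1/2$, and comparison with independent scores gives

$$I(\mathbf W;\mathbf X)\le-\frac n2\log\det(\mathbf I-\varepsilon^2\mathbf W^\top\mathbf W)\le n\varepsilon^2m^2\le\frac{m^2}{20}.$$

It follows that $H(\mathbf W\mid\mathbf X)\ge m^2\log2+\log0.99-m^2/20\ge0.6m^2$.

Let $\bar p$ be the average error probability of any estimator of the entries of $\mathbf W$. By Fano's inequality and concavity, the binary entropy of $\bar p$ is at least $0.6$, so $\bar p\ge1/4$. Estimate each sign by the sign of $\mathbf v^\top\widehat{\mathbf\Sigma}_{AB}\mathbf v$, where $A$ and $B$ are the corresponding clusters. Each error costs at least $\nu^2\varepsilon^2$. Thus

$$\mathcal R\big(\mathcal C(b,\kappa)\big)\ge\tfrac14Nm^2\nu^2\varepsilon^2\ge\frac{c\,db}{\max\{n,m\}}\ge c\min\Big\{\frac{db}{n},\ \kappa d\Big\}.\tag{14}$$

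**Lower bound: the clustering term.** Let $K=\lfloor d/(2k)\rfloor\ge d/(4k)$, so that $\log K\le L\le\log(4eK)$.

If $K\ge1100$, apply Theorem 7 with $\mathbf\Gamma'=\mathbf\Gamma$ and a single layer. The resulting matrices have the form (13), with $\|\mathbf R-\mathbf I\|=\theta\le1/2$ and groups of size $2k\le b$. Hence

$$\mathcal R\big(\mathcal C(b,\kappa)\big)\ge\tfrac14K\nu^2\theta^2\ge c\,\kappa d\min\{1,L/n\}.\tag{15}$$

If $K<1100$, then $L<10$, and the final bound in (15) follows from (14) because $b\ge\kappa$. Combining (14) and (15) completes the proof. ∎

### E. Proof of Theorem 5

*Proof:* Let $Q(\mathcal P)=\|\mathbf\Sigma_{\mathcal P^c}\|_F^2+V(\mathcal P)$, so that $Q(\mathcal P)\le R(\mathcal P)$ by (1). Let $\mathcal P^\circ$ minimize $R$. The partition $\widehat{\mathcal P}$ minimizes

$$\begin{aligned}\|\mathbf\Sigma\|_F^2-\|\mathbf S_{\mathcal P}\|_F^2+2\widehat V(\mathcal P)={}&Q(\mathcal P)-2\langle\mathbf E,\mathbf\Sigma_{\mathcal P}\rangle\\&-\big(\|\mathbf E_{\mathcal P}\|_F^2-V(\mathcal P)\big)+2\big(\widehat V(\mathcal P)-V(\mathcal P)\big).\end{aligned}$$

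Compare its values at $\widehat{\mathcal P}$ and $\mathcal P^\circ$. We have

$$\mathbf\Sigma_{\widehat{\mathcal P}}-\mathbf\Sigma_{\mathcal P^\circ}=\mathbf\Sigma_{\widehat{\mathcal P}\setminus\mathcal P^\circ}-\mathbf\Sigma_{\mathcal P^\circ\setminus\widehat{\mathcal P}},$$

and the two matrices on the right have squared Frobenius norms at most $Q(\mathcal P^\circ)$ and $Q(\widehat{\mathcal P})$, respectively. Lemma 13 therefore gives, for an absolute constant $C_4\ge1$,

$$Q(\widehat{\mathcal P})\le Q(\mathcal P^\circ)+C_4\eta\big(Q(\widehat{\mathcal P})+Q(\mathcal P^\circ)\big)+C_4\Omega.$$

By (10), after enlarging $C_4$ if necessary,

$$\|\mathbf S_{\widehat{\mathcal P}}-\mathbf\Sigma\|_F^2=\|\mathbf\Sigma_{\widehat{\mathcal P}^c}\|_F^2+\|\mathbf E_{\widehat{\mathcal P}}\|_F^2\le(1+C_4\eta)Q(\widehat{\mathcal P})+\Omega.$$

Choose $\eta=\delta/(10C_4)$. The condition on $n$ in Lemma 13 then holds, and $(1+C_4\eta)^2/(1-C_4\eta)\le1+\delta$. The loss is thus at most $(1+\delta)R(\mathcal P^\circ)+C\Omega$. Taking expectations proves the theorem. ∎

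### F. Proof of Corollary 6

*Proof:* For the first claim, take $\delta=1$ in Theorem 5. A supporting partition with groups of size at most $b$ has $R\le2db/n$. The partition into singletons has $R\le3\kappa d$. Also, $\kappa dL/n\le\kappa d$.

For the second claim, note that $R(\mathcal P^*)\ge s(\mathcal P^*)/(4n)$. Apply Theorem 5 with

$$\delta=\max\Big\{\sqrt{\kappa dL/s(\mathcal P^*)},\ \sqrt{CL^2/n}\Big\},$$

which tends to zero. ∎

### G. Proof of Corollary 8

*Proof:* Take $\kappa=b$, so that $L=\log(ed/b)$. We use the two families from the proof of Theorem 4.

If $K\ge1100$, the family in (15) has nonzero entries of magnitude at least $\theta/4\ge ct_*$. If $K<1100$, then $L<10$, and the family in (14) has $m=1$ and nonzero entries of magnitude at least $\varepsilon/4\ge ct_*$. In both cases the family lies in $\mathcal C_t$ for $t\le ct_*$. This proves the lower bound in (a).

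For the upper bounds, Lemma 10 gives $\|E_{ij}\|_4\le C/\sqrt n$. For large $C_0$, it also gives $\|E_{ij}\|_{2L}\le\lambda/e$, and hence $\mathbb P(|E_{ij}|>\lambda)\le e^{-2L}$. By the Cauchy–Schwarz inequality, each zero entry of $\mathbf\Sigma$ contributes at most $Ce^{-L}/n$ to the risk. The zero entries therefore contribute at most $Cdb/n$ in total.

There are at most $db$ nonzero entries, and each satisfies $|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le|E_{ij}|+\lambda$. This proves the upper bound in (a).

Finally, suppose that $|\Sigma_{ij}|\ge2\lambda$. If the entry is thresholded to zero, then $|\Sigma_{ij}|\le\lambda+|E_{ij}|$, so $|\Sigma_{ij}|\le2|E_{ij}|$. In either case $|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le2|E_{ij}|$, which proves (b). ∎
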